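# Temporal Variability under Noise: The Minimax Dynamic Regret with Full Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when each loss is revealed in full but is only a noisy version of a slowly changing mean. Without noise, the dynamic regret can be bounded by the temporal variability $V_T$. With noise as large as the Lipschitz constant $G$, the rate is $T^{2/3}V_T^{1/3}$. We determine the dimension-free minimax regret, up to a universal constant, for every noise level $\sigma$ in between and every path-length of the comparators. We assume no smoothness, and bound only the variance of the subgradients at each fixed point. A cascade of implicit updates replaces $G$ by $\sigma$ in the classical rates, at an additional cost of order $V_T\log\log(G/\sigma)$. A matching lower bound shows that this interaction between noise and variability is unavoidable. Once the variability exceeds a logarithmic threshold, one algorithm attains the optimal rate without knowing the noise level, the variability or the path-length.

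## 1 Introduction

In online convex optimization, a learner repeatedly chooses a point $x_t$ in a convex set of diameter $D$ and pays a convex, $G$-Lipschitz loss $\ell_t(x_t)$. Its dynamic regret compares its total loss over $T$ rounds with that of a moving comparator $u_1,\dots,u_T$. The difficulty is usually measured by the *path-length* $C$ of the comparator and the *temporal variability* $V$ of the losses. The classical rates (Besbes et al., 2015; Zhang et al., 2018) combine into $N(G)$, where

$$
N(s)\triangleq\min\Big\{s\sqrt{TD(D+C)},\ (sDT)^{2/3}V^{1/3}\Big\}.
$$

Campolongo and Orabona (2021) showed that a learner who uses the whole loss function can replace the second term by $V$. They note that the lower bound of Besbes et al. does not apply, because it concerns noisy feedback. However, their guarantee depends on the variability of the *realized* losses. When losses are sampled, this can grow linearly even if their mean never changes.

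How much of the advantage of full information survives noise? We let $V$ measure the variability of the *expected* losses, and let $\sigma^2$ bound the variance of the subgradients. Define

$$
G_0=G,\qquad G_{m+1}=\sqrt{\sigma G_m}.
$$

For $\sigma>0$ we have $G_m=\sigma(G/\sigma)^{2^{-m}}$, so $G_m\le2\sigma$ after about $\log_2\log_2(G/\sigma)$ steps. Our main result is that, for $V\ge GD$, the minimax dynamic regret is within universal constant factors of

$$
\boxed{\ \mathcal R(\sigma,V,C)\triangleq\min_{m=0,1,2,\dots}\big\{mV+N(G_m)\big\}.\ }\tag{1}
$$

The term $m=0$ is the classical rate. For $\sigma=0$, the terms $m=0,1$ give the rate of Campolongo and Orabona. In general, each further payment of $V$ takes a square root of the ratio between the effective Lipschitz constant and the noise.

For example, let $G=D=1$, $C=T$, $V=\sqrt T$ and $\sigma=1/\sqrt T$. The classical bound is $T^{5/6}$. Adding the noiseless rate $V$ to the statistical rate $N(\sigma)$ would suggest $\sqrt T$. The minimax regret is $\Theta(\sqrt T\log\log T)$.

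**Contributions.**

- In Section 4, we give a cascade of implicit updates that attains each term of (1) when suitably tuned.
- In Section 5, we combine cascades to attain (1) against all comparators at once, without knowing $V$. Not knowing $\sigma$ only adds $O(GD\log T)$ to $V$.
- In Section 6, we prove the matching lower bound for all algorithms, including randomized ones with unlimited computation.

## 2 Related work

**Path-length and temporal variability.** Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) obtained the optimal one. Besbes et al. (2015) studied temporal variability under noisy local feedback. Bounds linear in $V$ for implicit updates are due to Campolongo and Orabona (2020, 2021), and were extended to function predictions by Scroccaro et al. (2023). These last three works measure errors on the realized losses.

**Between stochastic and adversarial losses.** Our noise model is that of Sachs et al. (2022), who assume smooth expected losses. The closest result without smoothness is by Chen et al. (2024), who also use implicit updates and bound the dynamic regret. They measure variability through gradients, and their noise parameter takes the supremum over the domain *inside* the expectation.

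The position of the supremum matters. On the unit ball, let $\ell_t(x)=G\max_{i\ne z_t}x_i$, with $z_t$ independent and uniform on $\{1,\dots,d\}$. At each fixed point the variance is at most $2G^2/d$, and the mean is constant. Yet the largest gradient error is of order $G$, and the realized variability is of order $GT$.

**Stochastic proximal methods.** In stationary problems, successively stronger regularization is used by Allen-Zhu (2018) and Feldman et al. (2020). Foster et al. (2019) use it to find near-stationary points with a number of samples that depends only polylogarithmically on the smoothness. Our cascade builds on this localization idea. We use Moreau envelopes as potentials, following Davis and Drusvyatskiy (2019).

**Lower bounds.** Losses that randomly omit pieces of a maximum appear in the work of Feldman (2016) on empirical risk minimization. We use this device too. Our construction must also defeat every algorithm and keep all possible expected losses uniformly close to each other.

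## 3 Definitions

Unmarked norms are Euclidean. The domain $\mathcal V\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. We fix a point $o\in\mathcal V$. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The notation $O(\cdot)$ hides only universal constants.

Let $(\mathcal F_t)_{t\ge0}$ be a filtration. The loss $\ell_t:\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and $\mathcal F_t$-measurable, with a measurable selection $g_t(x)\in\partial\ell_t(x)$. Using regular conditional laws, we define its mean $F_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$. The learner knows $\mathcal V,G,T$. It chooses $x_t\in\mathcal V$ using the functions $\ell_1,\dots,\ell_{t-1}$ and an independent $\mathcal F_0$-measurable random seed.

The *noise level is at most* $\sigma\in[0,G]$ if there are $\mathcal F_{t-1}$-measurable numbers $\sigma_t$ with

$$
\operatorname{Var}(g_t(x)\mid\mathcal F_{t-1})\le\sigma_t^2\quad\text{for all }x\in\mathcal V,
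\qquad \mathbb E\sum_{t=1}^T\sigma_t^2\le\sigma^2T.
$$

Comparators $u_t\in\mathcal V$ are $\mathcal F_{t-1}$-measurable. This includes deterministic sequences and the minimizers of the $F_t$. With $v_t=\max_{x\in\mathcal V}|F_t(x)-F_{t-1}(x)|$, define

$$
V_T=\mathbb E\sum_{t=2}^Tv_t,\qquad C_T=\mathbb E\sum_{t=2}^T\|u_t-u_{t-1}\|,
$$

$$
R_T(u_{1:T})=\mathbb E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_t)\big)=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(u_t)\big).
$$

For $h>0$, the *Moreau envelope* of $F$ is

$$
F^h(x)=\min_{y\in\mathcal V}\Big\{F(y)+\frac{\|y-x\|^2}{2h}\Big\}.
$$

The minimizer is the *implicit update* $\operatorname{prox}_{hF}(x)$. We set $F^0=F$. The envelope is non-increasing in $h$, and $F\le F^h+G^2h/2$ on $\mathcal V$ when $F$ is $G$-Lipschitz.

## 4 Implicit updates in noisy environments

An implicit update moves to a point that depends on the noise, so the variance assumption cannot be applied there. It still gives control of the envelopes.

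**Lemma 4.1.** *Let $\ell$ be a random convex $G$-Lipschitz function with mean $F$ and subgradients satisfying $\operatorname{Var}g(y)\le s^2$ for all $y\in\mathcal V$. Fix $x,u\in\mathcal V$ and $\eta,h>0$, and let $x^+=\operatorname{prox}_{\eta\ell}(x)$. Then*

$$
F^\eta(x)-F(u)\le\frac{\|x-u\|^2-\mathbb E\|x^+-u\|^2}{2\eta}+\frac{\eta s^2}2,\tag{2}
$$

$$
\mathbb EF^h(x^+)\le F^{h+\eta}(x)+\frac{\eta^2s^2}{2h}.\tag{3}
$$

*Proof.* For a finitely supported distribution $\pi$ on $\mathcal V$, define the affine function

$$
\ell_\pi(y)=\sum_w\pi_w\big(\ell(w)+\langle g(w),y-w\rangle\big)\le\ell(y).
$$

Let $F_\pi=\mathbb E\ell_\pi$ and $\xi=\nabla\ell_\pi-\nabla F_\pi$. Jensen's inequality gives $\mathbb E\|\xi\|^2\le s^2$. The point $p=\operatorname{prox}_{\eta F_\pi}(x)$ is deterministic. By strong convexity, every $y\in\mathcal V$ satisfies

$$
\ell(y)+\frac{\|y-x\|^2}{2\eta}\ge F_\pi^\eta(x)+(\ell_\pi-F_\pi)(p)+\langle\xi,y-p\rangle+\frac{\|y-p\|^2}{2\eta}.
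$$

The last two terms sum to at least $-\eta\|\xi\|^2/2$. Hence $\mathbb E\ell^\eta(x)\ge F_\pi^\eta(x)-\eta s^2/2$. Since $\sup_\pi F_\pi=F$ on the compact set $\mathcal V$, the minimax theorem gives $\sup_\pi F_\pi^\eta(x)=F^\eta(x)$. Therefore

$$
\mathbb E\ell^\eta(x)\ge F^\eta(x)-\eta s^2/2.
$$

Strong convexity also gives

$$
\ell^\eta(x)+\frac{\|x^+-u\|^2}{2\eta}\le\ell(u)+\frac{\|x-u\|^2}{2\eta}.
$$

Taking expectations proves (2).

Now choose $u=\operatorname{prox}_{(h+\eta)F}(x)$. By (2),

$$
\mathbb EF^h(x^+)\le F(u)+\frac{\mathbb E\|x^+-u\|^2}{2h}
\le\frac{h+\eta}hF^{h+\eta}(x)-\frac\eta hF^\eta(x)+\frac{\eta^2s^2}{2h}.
$$

Since $F^\eta\ge F^{h+\eta}$, this proves (3). ∎

By (2), ordinary implicit updates have small regret on the envelopes. By (3), one more update on a fresh loss gives a guarantee on a finer envelope. We repeat this step $m$ times.

> **Algorithm 1: Implicit cascade**
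>
> **Require:** $\sigma\in(0,G]$, depth $m\ge0$, step size $\eta>0$.
>
> Set $h_0=\eta$ and $h_k=h_{k-1}\sigma/(2G_{m-k})$ for $1\le k\le m$. Set $y_1^0=\dots=y_1^m=o$. In round $t$:
>
> 1. Output $y_t^m$ and receive $\ell_t$.
> 2. Set $y_{t+1}^0=\operatorname{prox}_{\eta\ell_t}(y_t^0)$.
> 3. For $1\le k\le m$, set $y_{t+1}^k=\operatorname{prox}_{(h_{k-1}-h_k)\ell_t}(y_t^{k-1})$.

**Theorem 4.1.** *If the noise level is at most $\sigma$, Algorithm 1 satisfies, for every comparator sequence,*

$$
R_T(u_{1:T})\le\frac{D(D+C_T)}{\eta}+\frac52\eta G_m^2T+m(2V_T+GD).
$$

*Proof.* Let $\Phi_k=\mathbb E\sum_{t=1}^TF_t^{h_k}(y_t^k)$. Apply (2) conditionally on $\mathcal F_{t-1}$ and sum over $t$. Since $\|y-u_t\|^2-\|y-u_{t-1}\|^2\le2D\|u_t-u_{t-1}\|$ for $y\in\mathcal V$, we get

$$
\Phi_0\le\mathbb E\sum_tF_t(u_t)+\frac{D^2+2DC_T}{2\eta}+\frac{\eta\sigma^2T}2.
$$

Next we use the telescoping argument of Campolongo and Orabona (2021). For any $h\ge0$ and $y_1,\dots,y_{T+1}\in\mathcal V$,

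$$
\sum_{t=1}^TF_t^h(y_t)\le\sum_{t=1}^TF_t^h(y_{t+1})+2\sum_{t=2}^Tv_t+GD.\tag{4}
$$

Indeed, $F_t^h\le F_{t-1}^h+v_t$, and the boundary term is at most $\max_{\mathcal V}F_1-\min_{\mathcal V}F_T\le GD+\sum_tv_t$. Combining (4) with (3) gives

$$
\Phi_k\le\Phi_{k-1}+\frac{T\sigma^2h_{k-1}^2}{2h_k}+2V_T+GD.
$$

The choice of $h_k$ ensures

$$
\frac{\sigma^2h_{k-1}^2}{2h_k}+2G_{m-k}^2h_k=2\sigma G_{m-k}h_{k-1}=2G_{m-k+1}^2h_{k-1}.
$$

Thus $\Phi_k+2TG_{m-k}^2h_k$ increases by at most $2V_T+GD$ at each level. At level $m$ it bounds the learner's expected loss, which is at most $\Phi_m+TG^2h_m/2$. At level $0$ it equals $\Phi_0+2\eta G_m^2T$. The result follows from $\sigma\le G_m$. ∎

**Remark.** Access to the whole loss is essential. With one subgradient per round, even a fixed noiseless loss forces regret $\Omega(GD\sqrt T)$ in high dimension. This follows from online-to-batch conversion and the lower bound of Nemirovski and Yudin (1983).

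## 5 Adapting to unknown parameters

A standard experts algorithm would add $GD\sqrt T$ to the regret and erase the gain. We instead chain two-expert algorithms, as in Kapralov and Panigrahy (2011). Each link runs optimistic gradient descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013). Below, $\mathbf e_i$ is a standard basis vector and $\operatorname{clip}$ projects onto $[0,1]$.

> **Algorithm 2: Optimistic chain**
>
> **Require:** $J$ ordered experts and weights $\lambda_i>0$.
>
> Set $\ell_0=0$ and $\beta_1^i=0$. In round $t$:
>
> 1. Get the experts' points $z_t^1,\dots,z_t^J$. Set $\hat L_t=(\ell_{t-1}(z_t^j))_j$ and $p_t^J=\mathbf e_J$.
> 2. For $i=J-1,\dots,1$, set
> $$\hat r_t^i=\langle\hat L_t,\mathbf e_i-p_t^{i+1}\rangle,\quad \alpha_t^i=\operatorname{clip}(\beta_t^i-\hat r_t^i/\lambda_i),\quad p_t^i=\alpha_t^i\mathbf e_i+(1-\alpha_t^i)p_t^{i+1}.$$
> 3. Output $x_t=\sum_jp_{t,j}^1z_t^j$, receive $\ell_t$, and set $L_t=(\ell_t(z_t^j))_j$.
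> 4. For $i<J$, set $r_t^i=\langle L_t,\mathbf e_i-p_t^{i+1}\rangle$ and $\beta_{t+1}^i=\operatorname{clip}(\beta_t^i-r_t^i/\lambda_i)$.

**Lemma 5.1.** *Suppose that the noise level is at most $\sigma$, that $z_1^i=o$, that $z_t^i\in\mathcal V$ is $\mathcal F_{t-2}$-measurable for $t\ge2$, and that $\sum_iGD/\lambda_i\le1/4$. Then, for every expert $j$,*

$$
\mathbb E\sum_t\big(\ell_t(x_t)-\ell_t(z_t^j)\big)\le\frac{\lambda_j}2+\frac Q2\sum_{i\le j}\frac1{\lambda_i},
$$

*where $Q=\min\{4G^2D^2T,\ G^2D^2+8GDV_T+64\sigma^2D^2T\}$.*

Our experts are cascades delayed by one round: they propose $y_{t-1}^m$, with $y_0^m=o$. Let $\Sigma\subset(0,G]$ consist of $K$ guesses of the noise level, any two differing by a factor of at least two. For a guess $\hat\sigma$, write $\hat G_m$ for the corresponding $G_m$. With $l$ ranging over $0,\dots,\lceil\log_2T\rceil$, the list is as follows.

- First come the cascades of depth $0$, with guess $G$ and weights $\lambda=2^{l+4}GD\sqrt T$.
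- Then come the guesses $\hat\sigma\in\Sigma$, in decreasing order. Each uses the depths $m=1,2,4,\dots,\bar m$, where $\bar m$ is the first power of two with $\hat G_{\bar m}\le2\hat\sigma$. The weights are $\lambda=2^l(\hat G_mD\sqrt T+32KmGD)$.

Every cascade uses the step size $\eta=\lambda/(\hat G_m^2T)$.

**Theorem 5.1.** *Suppose that the noise level is at most $\sigma$ and that $\Sigma$ meets the interval $[\sigma,\,2\max\{\sigma,G/T^2\}]$. Then Algorithm 2 with these experts satisfies, for every comparator sequence,*

$$
R_T(u_{1:T})=O\big(\mathcal R(\sigma,\ V_T+KGD,\ C_T)\big).
$$

Both proofs are in Appendix A.

**Discussion.** If $\sigma$ is known, take the single guess $\max\{\sigma,G/T^2\}$. This gives $O(\mathcal R(\sigma,V,C))$ whenever $V_T\le V$, $C_T\le C$ and $V\ge GD$. If $\sigma$ is unknown, take $\Sigma=\{2^{-i}G:0\le i\le\lceil2\log_2T\rceil\}$. The same bound then holds for all $\sigma$ and all $V\ge GD\log_2(2T)$ simultaneously.

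**Running Time.** For these choices, each round uses $O(K\log T\log\log T)$ implicit updates, all on the current loss.

## 6 The limits of full information

**Theorem 6.1.** *Let $T\ge1$, $0\le\sigma\le G$, $V\ge GD$ and $0\le C\le DT$. There are a finite-dimensional domain of diameter $D$, losses with noise level at most $\sigma$ and $V_T\le V$, and comparators with $C_T\le C$, such that every algorithm satisfies*

$$
R_T(u_{1:T})\ge\mathcal R(\sigma,V,C)/192.
$$

*The losses and comparators do not depend on the learner's decisions.*

The main step shows that a change of size $O(\varepsilon)$ in the expected loss can cost $\Omega(\varepsilon)$ in each of $n+1$ consecutive rounds.

**Lemma 6.1.** *Suppose that $n=0$, or that $n\ge1$ and $G_n\ge2\sigma>0$. Let $r>0$ and $0<\varepsilon\le G_nr/4$. There are a box $\mathcal B$ of diameter $2r$, an $\mathcal F_0$-measurable point $u\in\mathcal B$, and convex $G$-Lipschitz losses $\ell_1,\dots,\ell_{n+1}$ with $\sigma_t\le\sigma$, such that on the domain $\mathcal B$:*

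*(a) $\max|F_1|+\sum_{t=2}^{n+1}v_t+\max|F_{n+1}|\le4\varepsilon$;*

*(b) every algorithm has $\mathbb E[F_t(x_t)-F_t(u)]\ge\varepsilon/4$ for each $t\le n+1$.*

The proof is in Appendix B. Informally, $u$ is a hidden vertex of the box. Each loss reveals most of the coordinates that are still hidden, and the hidden fraction is roughly squared in every round. The expected loss charges the largest average error over all sets that could remain hidden. Such averages are bounded on the box, so the variability is small, although their Lipschitz constants grow doubly exponentially. To prevent a loss from revealing too much, we add decoy pieces, arranged so that they barely affect the variance.

*Proof of Theorem 6.1.* Let $k_0=\lceil2DT/(D+C)\rceil$, so that $k_0\le4DT/(D+C)$. A comparator that stays fixed for at least $k_0$ rounds before each move has path-length at most $D(\lceil T/k_0\rceil-1)\le C$.

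*The cost of noise.* We use the usual two-point argument on $[-D/2,D/2]$. Divide time into blocks of length

$$
k=\max\{k_0,\lceil(\sigma DT/V)^{2/3}\rceil\},
$$

and let $\Delta=1/(4\sqrt k)$. At time zero, draw an independent uniform sign $s$ for each block. In that block, let $u_t=-sD/2$ and $\ell_t(x)=\sigma\omega_tx$, where the $\omega_t$ are independent signs with mean $s\Delta$. Then $V_T\le\sigma\Delta DT/k\le V$.

The two possible laws of a block have relative entropy at most $3k\Delta^2=3/16$. By Pinsker's inequality their total variation distance is below $1/2$, so $\mathbb E[sx_t]\ge-D/4$. Hence

$$
R_T\ge\frac{\sigma DT}{16\sqrt k}\ge\frac{N(\sigma)}{32}.\tag{5}
$$

*The cost of variability.* Let $n$ satisfy the assumption of Lemma 6.1, and set

$$
r=\frac D{2\sqrt{k_0}},\qquad\varepsilon=\min\Big\{\frac{G_nr}4,\ \frac{(n+1)V}{8T}\Big\}.
$$

The product $\mathcal B^{k_0}$ has diameter $D$. Play independent copies of the lemma's block, cycling through the $k_0$ factors and stopping at time $T$. For each group of $k_0$ blocks, use the comparator formed by their $k_0$ points $u$. Then $C_T\le C$. By (a),

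$$
V_T\le4\varepsilon\Big(\frac T{n+1}+1\Big)\le\frac V2+\frac{GD}2\le V.
$$

By (b) and $rT\ge\frac14\sqrt{TD(D+C)}$,

$$
R_T\ge\frac{\varepsilon T}4\ge\frac1{64}\min\{(n+1)V,\ N(G_n)\}.\tag{6}
$$

*Combining the bounds.* Let $m$ be the least nonnegative integer with $N(G_m)\le\max\{(m+1)V,\,2N(\sigma)\}$. If $m=0$, either (5) or (6) with $n=0$ gives regret at least $N(G)/64\ge\mathcal R/64$.

If $m\ge1$, then $N(G_{m-1})>mV$ and $N(G_{m-1})>2N(\sigma)\ge N(2\sigma)$. Thus $G_{m-1}>2\sigma$, which also forces $\sigma>0$ when $m\ge2$. So (6) applies with $n=m-1$. The better of the two constructions gives regret at least $L=\max\{mV/64,\,N(\sigma)/32\}$, while

$$
\mathcal R\le mV+\max\{2mV,\,2N(\sigma)\}\le192L.\qquad∎
$$

**Remark.** The noise in Lemma 6.1 has conditional mean zero, but its law depends on earlier noise. Given $\mathcal F_0$, the constructions for (5) and for (6) with $n=0$ have independent losses. For independent losses, our bounds therefore match up to the factor $\log\log(G/\sigma)$ multiplying $V$.

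## 7 Conclusion

We have determined the dimension-free minimax dynamic regret for noisy convex Lipschitz losses with full information. Implicit updates attain it, and they keep their advantage over gradient methods when the noise is small compared with the Lipschitz constant.

Two questions remain. Is the double logarithm also necessary for independent losses? Our lower bound uses a very large dimension, so what is the minimax regret when the dimension is fixed?

## References

- Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
- O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- N. Campolongo and F. Orabona. Temporal variability in implicit online learning. *NeurIPS*, 2020.
- N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.
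- S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, and L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. *JMLR*, 2024.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
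- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. *NeurIPS*, 2022.
- P. Zattoni Scroccaro, A. Sharifi Kolarijani, and P. Mohajerin Esfahani. Adaptive composite online optimization: Predictions in static and dynamic environments. arXiv:2205.00446, 2023.
- L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Combining cascades

### A.1 Proof of Lemma 5.1

Fix a link $i$ and omit its index. For $\gamma\in[0,1]$, the two projections give

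$$
r_t(\beta_{t+1}-\gamma)\le\tfrac\lambda2\big[(\beta_t-\gamma)^2-(\beta_{t+1}-\gamma)^2-(\beta_{t+1}-\beta_t)^2\big],
$$

$$
\hat r_t(\alpha_t-\beta_{t+1})\le\tfrac\lambda2\big[(\beta_{t+1}-\beta_t)^2-(\beta_{t+1}-\alpha_t)^2\big].
$$

Add Young's inequality for $(r_t-\hat r_t)(\alpha_t-\beta_{t+1})$ and sum over $t$ to obtain

$$
\sum_tr_t(\alpha_t-\gamma)\le\frac{\lambda\gamma^2}2+\frac1{2\lambda}\sum_t(r_t-\hat r_t)^2.\tag{7}
$$

By convexity,

$$
\ell_t(x_t)-\ell_t(z_t^j)\le\langle L_t,p_t^1-\mathbf e_j\rangle=\sum_{i<j}\alpha_t^ir_t^i+(\alpha_t^j-1)r_t^j,
$$

where the last term is absent if $j=J$. Apply (7) with $\gamma=0$ for $i<j$ and with $\gamma=1$ for $i=j$. It remains to prove $\mathbb E\sum_t(r_t^i-\hat r_t^i)^2\le Q$.

We have $|r_t^i|,|\hat r_t^i|\le GD$, which gives the first bound in $Q$. Round one contributes at most $G^2D^2$.

Let $t\ge2$. The weights $p_t^i$ depend on $\ell_{t-1}$, so we first dominate them by weights that do not. With $\delta_i=2GD/\lambda_i$, we have $|\alpha_t^i-\beta_{t-1}^i|\le\delta_i$. Define $\bar p^J=\mathbf e_J$ and

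$$
\bar p^i=(\beta_{t-1}^i+\delta_i)\mathbf e_i+(1-\beta_{t-1}^i+\delta_i)\bar p^{i+1}.
$$

These vectors are $\mathcal F_{t-2}$-measurable and dominate $p_t^i$ coordinatewise. They satisfy $\|\bar p^i\|_1\le\prod_j(1+2\delta_j)<3$. Thus $w=\mathbf e_i-p_t^{i+1}$ satisfies $|w_j|\le\pi_j$ for an $\mathcal F_{t-2}$-measurable vector $\pi$ with $\|\pi\|_1\le4$.

Let $\nu_t(x)=(\ell_t-F_t)(x)-(\ell_t-F_t)(o)$. Integrating subgradients along the segment from $o$ to $x$ gives $\mathbb E[\nu_t(x)^2\mid\mathcal F_{t-1}]\le D^2\sigma_t^2$. Since the entries of $w$ sum to zero,

$$
r_t^i-\hat r_t^i=\sum_jw_j(F_t-F_{t-1})(z_t^j)+\sum_jw_j(\nu_t-\nu_{t-1})(z_t^j).
$$

The first sum has absolute value at most $2\min\{v_t,GD\}$, so its square is at most $4GDv_t$. The square of the second is at most $4\sum_j\pi_j(\nu_t-\nu_{t-1})(z_t^j)^2$. Given $\mathcal F_{t-2}$, the weights $\pi_j$ and points $z_t^j$ are fixed, and the two noise terms are orthogonal. Hence

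$$
\mathbb E(r_t^i-\hat r_t^i)^2\le8GD\,\mathbb Ev_t+32D^2\,\mathbb E(\sigma_t^2+\sigma_{t-1}^2).
$$

Summing gives the second bound in $Q$. ∎

### A.2 Proof of Theorem 5.1

Let $\hat\sigma\in\Sigma$ lie in the stated interval, and put $V=V_T+KGD$ and $C=C_T$. Summing geometric series gives $\sum_iGD/\lambda_i\le1/8+1/8$, so Lemma 5.1 applies.

*Regret of an expert.* Fix $m=0$ or a depth used by $\hat\sigma$, and let $A=\hat G_m\sqrt{TD(D+C)}$. For $m\ge1$, the delay costs at most $2V_T+GD$, by (4) with $h=0$. For $m=0$, consecutive iterates differ by at most $\eta G$, so the delay costs at most $\eta G^2T=\lambda$. By Theorem 4.1, the expert's regret is at most

$$
A^2/\lambda+\tfrac72\lambda+2m(2V_T+GD).
$$

Choose the least $l$ with $\lambda\ge A$. It exists because $D+C\le DT$. Then $\lambda\le16A+32KmGD$, so both $\lambda$ and the expert's regret are $O(A+mV)$.

*Cost of combining.* For depth zero, $\sum_{i\le j}1/\lambda_i\le1/(8GD\sqrt T)$. The first bound in $Q$ makes the last term of Lemma 5.1 at most $GD\sqrt T/4$.

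For any guess, the ratios $\hat\sigma/\hat G_m$ sum to at most $2$ over its depths. Indeed, the last is at most $1$, the preceding one is below $1/2$, and each is at most the square of its successor. Each guess therefore contributes at most $4/(\hat\sigma D\sqrt T)$ to $\sum_i1/\lambda_i$. By the ordering and spacing of the guesses, our expert satisfies

$$
\sum_{i\le j}\frac1{\lambda_i}\le\min\Big\{\frac1{4GD},\ \frac9{\hat\sigma D\sqrt T}\Big\}.
$$

The second bound in $Q$ makes the last term of Lemma 5.1 $O(V+\hat\sigma D\sqrt T)$.

Every $m\ge1$ has an available depth $m'\le2m$ with $\hat G_{m'}\le2\hat G_m$. Thus, for all $m\ge0$ and all comparators,

$$
R_T(u_{1:T})=O\big(mV+\hat G_m\sqrt{TD(D+C_T)}\big).\tag{8}
$$

*The second term of $N$.* Divide time into blocks of length $k=\lceil(\hat G_mDT/V)^{2/3}\rceil\le T$. In each block, let $\tilde u_t$ minimize the block's first expected loss. Then

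$$
\mathbb E\sum_t\big(F_t(\tilde u_t)-F_t(u_t)\big)\le2(k-1)V_T,\qquad D+C_T(\tilde u_{1:T})\le2DT/k.
$$

Applying (8) to $\tilde u_{1:T}$ gives $R_T(u_{1:T})=O(mV+(\hat G_mDT)^{2/3}V^{1/3})$. Together with (8), this proves $R_T=O(\mathcal R(\hat\sigma,V,C))$.

If $\hat\sigma\le2\sigma$, then $\mathcal R(\hat\sigma,V,C)\le2\mathcal R(\sigma,V,C)$. Otherwise $\hat\sigma\le2G/T^2$, so $N(\hat G_1)\le2GD\le2V$. In that case

$$
\mathcal R(\hat\sigma,V,C)\le3\min\{N(G),V\}\le3\mathcal R(\sigma,V,C).\qquad∎
$$

## Appendix B: Construction of the hard losses

### B.1 Controlling the variance

Fix $0<\sigma\le G$ and $r,\zeta>0$, and let $\mu=\zeta/G^2$. For a finite nonempty set $P$ of vectors of norm at most $G$, define

$$
f_P(x)=\max_{c\in\operatorname{conv}P}\Big\{\langle c,x\rangle-\frac\mu2\|c\|^2\Big\}.
$$

This function is convex and $G$-Lipschitz. Its gradient is the unique maximizer.

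**Lemma B.1.** *There is an integer $M\ge2$, depending only on $G,\sigma,r,\zeta$, with the following property. Let $P,P_1,\dots,P_M$ be such sets in any Euclidean space, and let $H_1,\dots,H_M$ be mutually orthogonal subspaces. Suppose that:*

*(i) $P_z\subset P+H_z$ for every $z$;*

*(ii) for each $c\in P$ and all but at most one $z$, there is $\xi\in H_z$ with $\|\xi\|\le\sigma/2$ and $c+\xi\in P_z$.*

*Then, for uniform $z$ and every $\|x\|\le r$,*

$$
\operatorname{Var}\nabla f_{P_z}(x)\le\sigma^2,\qquad\Big|\mathbb Ef_{P_z}(x)-\max_{c\in P}\langle c,x\rangle\Big|\le\zeta.
$$

*Proof.* Let $g=\nabla f_P(x)$, $g_z=\nabla f_{P_z}(x)$ and $p=x-\mu g$. For any $c$,

$$
\langle c,x\rangle-\tfrac\mu2\|c\|^2=f_P(x)+\langle c-g,p\rangle-\tfrac\mu2\|c-g\|^2.\tag{9}
$$

Let $\delta_z=2G\|\Pi_{H_z}p\|$, where $\Pi$ denotes orthogonal projection. By orthogonality, $\mathbb E\delta_z\le2G(r+\mu G)/\sqrt M$. Optimality of $g$ gives $\langle c-g,p\rangle\le0$ on $P$. By (i), this inner product is at most $\delta_z$ on $\operatorname{conv}P_z$. Hence

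$$
f_{P_z}(x)\le f_P(x)+\delta_z-\tfrac\mu2\|g_z-g\|^2.\tag{10}
$$

Write $g$ as a convex combination of elements of $P$. Replace each element by its counterpart from (ii), or by an arbitrary element of $P_z$ if there is none. Call the result $g_z'$, and let $\omega_z$ be the total weight of the arbitrary replacements. Then $\mathbb E\omega_z\le1/M$, and

$$
\|g_z'-g\|^2\le\sigma^2/4+4G^2\omega_z,\qquad\langle g_z'-g,p\rangle\ge-\delta_z-2G\|p\|\omega_z.
$$

Substitution in (9) gives $\mathbb Ef_{P_z}(x)\ge f_P(x)-\mu\sigma^2/8-o(1)$. Here $o(1)$ tends to zero as $M\to\infty$, uniformly in $x$, the sets and the dimension. With (10), we obtain

$$
\mathbb E\|g_z-g\|^2\le\sigma^2/4+o(1),\qquad|\mathbb Ef_{P_z}(x)-f_P(x)|\le\zeta/8+o(1).
$$

Finally, $f_P(x)$ is within $\zeta/2$ of $\max_{c\in P}\langle c,x\rangle$. Any sufficiently large $M$ works. ∎

### B.2 Proof of Lemma 6.1

Let $\alpha=\varepsilon/r\le G_n/4$. If $n=0$, take $\mathcal B=[-r,r]$, a uniform $\mathcal F_0$-measurable sign $s$, the loss $\ell_1(x)=-\alpha sx$, and $u=rs$.

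Now let $n\ge1$. Set $\zeta=\varepsilon/(8(n+1))$ and take $M$ from Lemma B.1. Put

$$
\rho=G_n/\sigma\ge2,\qquad q_k=\rho^{-2^k}\le4^{-k}.
$$

Note that $\rho^{2^n}=G/\sigma$ and $\alpha\le\sigma\rho/4$.

**The tree.** We build a tree of height $n$ recursively, starting from a single leaf. Given the tree of height $j$, with leaf set $\Lambda$, let $\Gamma=\mathbb F_2^\Lambda$. The root of the next tree has one child $(z,w)$ for every $z\in[M]=\{1,\dots,M\}$ and $w\in\Gamma^{[M]\setminus\{z\}}$. Each child carries a copy of the tree of height $j$. We call $z$ its *type*. Write $a\preceq b$ when $b$ belongs to the subtree rooted at $a$.

A *labeling* $\theta$ assigns a bit to every leaf. At an internal node, the bits below each child form an element of the corresponding $\Gamma$. The node's *checksum* is the vector $\kappa\in\Gamma^M$ whose $z$-th entry is the sum of these elements over the children of type $z$. The labeling *selects* the $M$ children $(z,\kappa_{-z})$, where $\kappa_{-z}$ omits entry $z$. Let $S(\theta)$ contain the root and all nodes reached from it through selected children.

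The construction has the following property.

> $(\star)$ If two distinct labelings differ only below one child of a node, and that child has type $z$, then their checksums at the node differ exactly in entry $z$. They select the same child of type $z$ and different children of every other type.

Write $\theta'\sim_a\theta$ when the labelings agree outside the subtree of $a$. Applying $(\star)$ along the path to $a$ gives

$$
a\in S(\theta),\quad\theta'\sim_a\theta\quad\Longrightarrow\quad a\in S(\theta').\tag{11}
$$

**The domain.** Give every node $a$ of depth $k\ge1$ an independent Bernoulli coin $B_a$ with mean $q_k$. The outcomes of these coins serve only to index coordinates. Our Euclidean space consists of the real functions of the coins, with $\langle x,y\rangle=\mathsf E[xy]$, where $\mathsf E$ averages over the coins. The box $\mathcal B=\{x:|x|\le r\text{ pointwise}\}$ has diameter $2r$.

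Let $I_a$ be the product of the coins on the path to $a$, including $B_a$, with $I_{\rm root}=1$. Define

$$
W_a=\frac{I_a}{\mathsf EI_a},\qquad s_\theta=\prod_{\text{leaves }a:\ \theta_a=1}(1-2I_a),\qquad c_{a,\theta}=-\alpha s_\theta W_a.
$$

The function $s_\theta$ takes values $\pm1$. At depth $k$ we have $\|W_a\|=\rho^{2^k-1}$, so every $c_{a,\theta}$ has norm at most $G$. Set

$$
\psi_\theta(x)=\max_{b\in S(\theta)}\langle c_{b,\theta},x\rangle,\qquad u=rs_\theta.
$$

Since $\mathsf EW_b=1$, we have $|\psi_\theta|\le\varepsilon$ on $\mathcal B$ and $\psi_\theta(u)=-\varepsilon$.

**The losses.** Draw $\theta$ uniformly at time zero, and let $a_0$ be the root. In round $k\le n$, draw $a_k$ uniformly from the $M$ children of $a_{k-1}$ selected by $\theta$. Reveal $\ell_k=f_{P(a_k)}$, where

$$
P(a)=\{c_{b,\theta'}:\ \theta'\sim_a\theta,\ b\in S(\theta'),\ a\not\preceq b\}.
$$

This set does not depend on the bits of $\theta$ below $a$. Its elements with $\theta'\ne\theta$ are the decoys. In the last round, reveal $\ell_{n+1}=\psi_\theta$. The filtration records $\theta$ and the nodes drawn so far.

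**Decomposing the decoys.** Fix $k\le n$ and condition on $\theta$ and $e=a_{k-1}$. Let $a^z$ be the selected child of type $z$, and put $P_z=P(a^z)$. We verify the assumptions of Lemma B.1.

Suppose that $\theta'\sim_{a^z}\theta$ differs from $\theta$ by a nonzero pattern $\phi\in\Gamma$. Then

$$
s_{\theta'}=s_\theta(1-2I_eY),
$$

where $Y\in\{0,1\}$ depends only on the coins in the subtree of $a^z$, and $Y\le B_{a^z}$. Its mean $y_\phi\le q_k$ depends on $\phi$ but not on $z$. Define

$$
P=\{c_{b,\theta}:b\in S(\theta)\}\ \cup\ \{c_{b,\theta}(1-2I_ey_\phi):b\preceq e,\ \phi\ne0\}.
$$

All these vectors have norm at most $G$.

Consider a decoy $c_{b,\theta'}\in P_z$, and let $b^\circ\preceq e$ be the last common ancestor of $b$ and $a^z$. Write $W_b=W_{b^\circ}Z$. If $b=b^\circ$, then $Z=1$. Otherwise, let $b'$ be the child of $b^\circ$ on the path to $b$. Then $Z$ has mean one and depends only on the subtree of $b'$, which is disjoint from that of $a^z$. We have

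$$
c_{b,\theta'}=c_{b^\circ,\theta}(1-2I_ey_\phi)+\xi,\qquad
\xi=c_{b^\circ,\theta}\big[(1-2I_eY)Z-(1-2I_ey_\phi)\big].\tag{12}
$$

Let $H_z$ be the span of all these residuals $\xi$. Then (i) holds.

**Orthogonality.** Given the coins on the path to $e$, the function $s_\theta\xi$ has mean zero and depends only on the subtrees of $a^z$ and $b'$. Take a second residual $\tilde\xi$, with type $\tilde z\ne z$, labeling $\tilde\theta'$ and branching child $\tilde b'$. We claim that

$$
\{a^z,b'\}\cap\{a^{\tilde z},\tilde b'\}=\emptyset,
$$

omitting $b'$ or $\tilde b'$ when undefined.

By (11), the first set is selected by $\theta'$ and the second by $\tilde\theta'$. At $e$, their checksums differ in both entries $z$ and $\tilde z$, so they select no common child. At a proper ancestor of $e$, the two labelings are distinct and differ only below the child leading to $e$. By $(\star)$, that is their only common selected child. None of our four nodes lies on the path to $e$, which proves the claim.

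All four nodes are children of nodes on that path, so distinct ones have disjoint subtrees. Thus $s_\theta\xi$ and $s_\theta\tilde\xi$ are conditionally independent and centered. Since $s_\theta^2=1$, we get $\langle\xi,\tilde\xi\rangle=0$. The spaces $H_z$ are therefore mutually orthogonal.

**Condition (ii).** A vector $c_{b,\theta}$ with $b\in S(\theta)$ belongs to $P_z$ unless $a^z\preceq b$. This excludes at most one $z$.

For a vector $c_{b,\theta}(1-2I_ey_\phi)$ with $b\preceq e$, obtain $\theta'$ by adding $\phi$ below $a^z$. By (11), $c_{b,\theta'}\in P_z$. Its residual in (12) is $-2c_{b,\theta}I_e(Y-y_\phi)$. Since $W_bI_e\le W_e$ and $Y$ has variance at most $q_k$,

$$
\|\xi\|\le2\alpha\|W_e\|\sqrt{q_k}=2\alpha/\rho\le\sigma/2.
$$

So Lemma B.1 applies, and the conditional gradient variance is at most $\sigma^2$ throughout $\mathcal B$.

**Variability.** Multiplying $c_{b,\theta}$ by $1-2I_ey_\phi$ changes its inner product with any point of $\mathcal B$ by at most $2q_k\varepsilon$. Lemma B.1 therefore gives

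$$
\psi_\theta-\zeta\le F_k\le\psi_\theta+2q_k\varepsilon+\zeta\qquad\text{on }\mathcal B.\tag{13}
$$

Also $F_{n+1}=\psi_\theta$. The maximum defining Lemma B.1's reference function is bounded by $\varepsilon$ in absolute value on $\mathcal B$, so $|F_1|\le\varepsilon+\zeta$. Since $\sum_kq_k\le1/3$, the expression in (a) is at most

$$
2\varepsilon+\zeta+2\sum_{k=1}^n(2q_k\varepsilon+\zeta)\le4\varepsilon.
$$

**Regret.** The pair $(\theta,a_n)$ is uniform over all pairs in which $a_n$ is a leaf belonging to $S(\theta)$. By (11), flipping the bit at $a_n$ preserves this distribution. The flip leaves $\ell_1,\dots,\ell_n$ unchanged. It reverses $c_{a_n,\theta}$, because it reverses $s_\theta$ wherever $I_{a_n}=1$. Hence every algorithm satisfies

$$
\mathbb E\langle c_{a_n,\theta},x_t\rangle=0\qquad\text{for all }t\le n+1.
$$

Since $\psi_\theta\ge\langle c_{a_n,\theta},\cdot\rangle$, equation (13) and $F_{n+1}=\psi_\theta$ give

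$$
\mathbb EF_t(x_t)\ge-\zeta,\qquad F_t(u)\le-\varepsilon/2+\zeta.
$$

The expected difference is at least $\varepsilon/2-2\zeta\ge\varepsilon/4$, which proves (b). ∎
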